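# Distributed Newton's Method Against a Byzantine Majority with Logarithmically Many Trusted Gradients

Claude

*Autonomous unpublished manuscript*

Abstract—**Distributed Newton methods can tolerate a majority of Byzantine workers if the server computes a trusted Newton direction of its own, but the server then does the work it meant to delegate. We determine how much trusted computation is needed. In our model the server can evaluate exact gradients of a self-concordant objective. In every iteration at least one of the $m$ workers is honest and knows the Hessian up to a constant spectral factor. Each worker proposes a direction and sends an $m\times m$ matrix that evaluates all proposals. We show that the server can always choose a single gradient evaluation that, for a constant fraction of the workers, either proves them dishonest or delivers a constant share of the progress they promise. This gives two deterministic algorithms whose bounds involve neither the dimension nor the condition number. Against $q$ fixed attackers, the first reduces an optimality gap $\Delta_0$ to $\epsilon$ with $O(\log\frac{m}{m-q}+\Delta_0+\log\frac1\epsilon)$ trusted gradients. The second allows the attackers to change in every iteration and uses $O(1+\log\frac{m}{m-q})$ trusted gradients per Newton step. For quadratic objectives and $q\ge m/2$ fixed attackers, we prove that the deterministic cost of relative accuracy $\epsilon$ is $\Theta(\log\frac{m}{m-q}+\log\frac1\epsilon)$, even with unlimited communication. The first term is also necessary for randomized protocols when the condition number is unrestricted.**

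## I. Introduction

Large learning problems are often ill conditioned, so first-order methods need many iterations to solve them. Distributed second-order methods such as DANE [2], DiSCO [3] and GIANT [4] use the curvature of local data to remove this dependence. They assume that every worker follows the protocol.

A Byzantine worker can send any message. Robust aggregation rules protect first-order methods against a minority of such workers [5]–[7]. Second-order methods with similar protection include the median-based method of Cao and Lai [1] and COMRADE [8]. Xu, Chen and Wang [9] recently proposed that workers evaluate each other's candidates, with the server taking medians of the evaluation matrices. All these methods need an honest majority.

Without an honest majority, the server needs some trusted information, usually a clean dataset [10]–[12]. The comparison-based Newton method (CNM) of [1] brings this idea to second-order optimization. Its server computes a Newton direction from the clean data and accepts only directions close to it. The server therefore solves a full Newton system in each iteration. In terms of trusted Hessian-vector products, this costs $d$ products in dimension $d$, or about $\sqrt\kappa$ products for condition number $\kappa$. Testing the $m$ proposals one at a time costs $m$ products. This raises the question of whether a server that trusts only gradients can obtain Newton's speed cheaply from workers who are almost all dishonest.

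Related questions arise in numerical linear algebra. Multipreconditioned conjugate gradients [13] uses one product per candidate preconditioner in each iteration. Randomized sketches can select among many candidates with few products under Frobenius-norm criteria [14], [15], but these criteria do not capture relative spectral accuracy for ill-conditioned matrices. The closest result is the matrix-dictionary framework of Jambulapati et al. [16]. It covers the more general case in which some nonnegative combination of the candidates is accurate. It is randomized, and its number of products is polylogarithmic in $m$, $d$ and a condition number. The assumption of one honest party also appears in refereed delegation [17], where that party knows the exact computation. If the honest worker knew the Hessian exactly, one random product would identify it [18]. The difficulty here is that its knowledge is only approximate.

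In this paper, we answer the question for self-concordant objectives with exact trusted gradients, when honest Hessians are accurate up to a constant factor.

Our main tool is a cross-examination of the workers. Using messages of the kind introduced in [9], the server balances the reported evaluations and selects one point at which to compute a trusted gradient. Whatever the result, a constant fraction of the workers are either refuted or receive a constant share of the progress they promised. This statement does not require any report to be true.

Our first algorithm, weighted cross-examination Newton (WCN), performs one examination per iteration. Against $q$ fixed attackers, the attack adds only $O(\log\frac m{m-q})$ to its bound on the number of trusted gradients for the whole run. Our second algorithm, repeated cross-examination Newton (RCN), pays this amount in every iteration and tolerates attackers that change arbitrarily. We then prove lower bounds for protocols with unlimited communication. They show that WCN has the optimal order among deterministic protocols on quadratic objectives. The weight update in WCN is the weighted majority rule [19]. The balancing step is inspired by Forster's scaling [20] and by spectral potentials for outlier filtering [21].

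Section II gives the model and Section III the algorithms. Section IV analyzes convergence, Section V gives the lower bounds, and Section VI concludes. All proofs are in the appendices.

## II. Model

A server and $m$ workers minimize a function $F$ on an open convex set $\Theta\subseteq\mathbb R^d$, starting from $\theta_0$. Write $\|x\|_H=\sqrt{x^THx}$, $F^*=\min F$ and $\Delta_0=F(\theta_0)-F^*$.

**Assumption 1.** *$F$ is three times continuously differentiable, has a positive definite Hessian, tends to infinity at the boundary of $\Theta$ and attains its minimum. It is self-concordant:*
$$|\nabla^3F(\theta)[x,x,x]|\le 2\|x\|_{\nabla^2F(\theta)}^3 .$$

Positive definite quadratics satisfy this assumption. So does any strongly convex smooth function on $\mathbb R^d$ with a Lipschitz Hessian, as in [1], after multiplication by a constant.

The server can evaluate $\nabla F$ exactly at points of its choice. We call each evaluation a *trusted gradient*, and these are the cost we count. In the setting of CNM, $F$ is the empirical risk on the clean dataset. Our results concern the cost of minimizing this trusted objective and do not improve the statistical accuracy of its minimizer.

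**Assumption 2.** *There is a known $\beta>1$ such that an honest worker $j$, at the current iterate $\theta$, holds a matrix $H_j$ with*
$$\beta^{-1}\nabla^2F(\theta)\preceq H_j\preceq\beta\,\nabla^2F(\theta). \tag{1}$$

This is the usual situation when $H_j$ is the Hessian on a sufficiently large local sample.

In iteration $t$, an unknown set $\mathcal B_t$ of at most $q<m$ workers is compromised. These workers may know everything, collude and send arbitrary messages. Throughout the paper we use the constants
$$K=\sqrt{2\beta},\qquad A=10^4K^4,\qquad \Lambda=800K^3,\qquad \gamma=10^{-15}K^{-8}. \tag{2}$$
They are large, and we have not optimized them. The constant $\gamma$ appears only in the analysis.

## III. Algorithms

We first describe the examination that both algorithms use, and then the two ways of scheduling it.

### A. Reports and Examinations

Let $\theta$ be the current iterate and $g=\nabla F(\theta)$. If $g=0$, the server stops. Otherwise it collects reports in two exchanges.

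First, the server broadcasts $\theta$ and $g$. Worker $j$ returns a vector $v_j$, which equals $H_j^{-1}g$ if it is honest. If $g^Tv_j>0$, the server sets
$$\lambda_j=\sqrt{g^Tv_j},\qquad u_j=v_j/\lambda_j,$$
so that $g^Tu_j=\lambda_j$. Otherwise it sets $u_j=0$. The number $\lambda_j$ is the Newton decrement that worker $j$ promises.

Second, the server broadcasts $U=[u_1,\dots,u_m]$. Worker $j$ returns an $m\times m$ matrix $M_j$, which equals $U^TH_jU$ if it is honest. Each worker thus sends at most $d+m^2$ numbers per iteration.

Worker $j$ is *valid* if $g^Tv_j>0$, $M_j$ is symmetric positive semidefinite, and $(M_j)_{jj}=1$. Honest workers are valid. For valid $j$ and $c\in\mathbb R^m$, let $|c|_j=\sqrt{c^TM_jc}$. This is the length that worker $j$ assigns to the vector $Uc$.

**Algorithm 1: Examination**

*Input:* the reports and a probability vector $w$ on the valid workers.

1. Choose $c\in\mathbb R^m$ as in Section III-B, and set $x=Uc$.
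2. If $x=0$, set $y=0$ and $\nu=\ell=0$. Otherwise set $s=1/(4\sqrt\beta\max_j|c|_j)$, with the maximum over all valid workers, and compute
$$y=\frac{\nabla F(\theta+sx)-g}{s},\qquad \nu=\sqrt{x^Ty},\qquad \ell=\frac{|g^Tx|}{\nu}.$$
3. Let $f=U^Ty$. A valid worker $j$ *passes* if
$$|c|_j\le K\nu\quad\text{and}\quad ff^T\preceq K^2\nu^2M_j. \tag{3}$$
4. Declare worker $j$ *settled* if it is invalid, if it does not pass, or if $\lambda_j\le\Lambda\ell$.

An examination uses at most one trusted gradient. It defines the step
$$\theta^+=\theta-\eta\,\mathrm{sign}(g^Tx)\,x/\nu,\qquad \eta=\min\{\ell,1\}/8, \tag{4}$$
with $\theta^+=\theta$ if $x=0$. For quadratic $F$ we may instead use the *exact step* $\eta=\ell$.

### B. Choosing the Vector $c$

The obvious choices of $c$ fail. Testing one proposal may refute only its sender. The average of all proposals may be dominated by one enormous proposal, and again only one worker is refuted. The evaluations can be enormous too. We therefore shrink both proposals and evaluations until no small group accounts for most of the reported curvature.

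Delete the workers with $w_j<1/(2m)$ and renormalize $w$. Let $\tau$ be a $w$-median of the $\lambda_j$, so that $\mathcal P=\{k:\lambda_k\ge\tau\}$ and $\{j:\lambda_j\le\tau\}$ both have weight at least $1/2$. Put $p_k=w_k/w(\mathcal P)$ for $k\in\mathcal P$.

Consider scalings $a_k\in(0,1]$ for $k\in\mathcal P$, and $b_j\in(0,1]$ for every remaining worker $j$. With $M_j[\mathcal P]$ denoting the principal submatrix, define
$$D=\mathrm{diag}(\sqrt{p_ka_k}),\qquad N_j=D\,M_j[\mathcal P]\,D,\qquad N=\sum_jw_jb_jN_j .$$
Let $r=2\lceil\log_2(m+1)\rceil$ and
$$\Gamma=(A^r+\mathrm{tr}\,N^r)^{1/r},\qquad Z=\frac{N^r}{\Gamma^r},\qquad Y_j=\frac{w_jb_j\,\mathrm{tr}(N^{r-1}N_j)}{\Gamma^r}.$$
Then $N\preceq\Gamma I$, $\Gamma\ge A$, and
$$\zeta:=\mathrm{tr}\,Z=\sum_jY_j=1-(A/\Gamma)^r .$$
We call the scalings *balanced* if, for all $k$ and $j$,
$$\begin{aligned}&Z_{kk}\le4p_k,&&\text{and } Z_{kk}\ge2p_k\text{ whenever }a_k<1/2,\\&Y_j\le4w_j,&&\text{and } Y_j\ge2w_j\text{ whenever }b_j<1/2.\end{aligned} \tag{5}$$

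The server computes balanced scalings by Lemma 1 below. It sets $c=Dz$, padded with zeros outside $\mathcal P$, where $z$ is chosen as follows.

- If $\zeta\le1/2$, then $z_k=\sqrt{p_k}$.
- If $\zeta>1/2$, then $z=Z^{1/2}\omega$. The sign vector $\omega$ is taken from a four-wise independent family of size $O(m^2)$ [25] so as to maximize
$$w(\mathcal G)-10^{-4}\sum_{k\in\mathcal P}\frac{z_k^4}{p_k},\qquad\text{where }\ \mathcal G=\{j:b_j\,z^TN_jz\ge\Gamma/16\}. \tag{6}$$

### C. The Case with Persistently Honest Workers

WCN keeps a weight for each worker and halves it when the worker is settled. An honest worker loses weight only when the server makes progress.

**Algorithm 2: WCN**

Set all weights to $1$. In each iteration:

1. Compute $g$ and collect the reports.
2. Run Algorithm 1 with $w$ proportional to the weights of the valid workers.
3. Take the step (4), and halve the weight of every settled worker.

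WCN does not need to know $q$.

### D. The Case with Arbitrarily Changing Attackers

If the compromised set can change completely, past behavior says nothing about the present. RCN therefore starts afresh in each iteration. It uses an upper bound $q$, and $q=m-1$ is always allowed.

**Algorithm 3: RCN**

In each iteration:

1. Compute $g$, collect the reports, and let $\mathcal U$ be the set of valid workers.
2. While $|\mathcal U|\ge m-q$, run Algorithm 1 with $w$ uniform on $\mathcal U$, and remove the settled workers from $\mathcal U$.
3. Take the step (4) of the examination with the largest $\ell$.

Step 2 needs no further communication.

## IV. Convergence Analysis

### A. Analysis of One Examination

We first show that the server can compute $c$ efficiently. Arithmetic operations include exponentials, logarithms and square roots.

**Lemma 1.** *Balanced scalings exist. They can be found with a number of arithmetic operations polynomial in $m$ and $\log(1+R)$, where $R$ is the largest entry of a valid $M_j$.*

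*Proof.* See Appendix A. □

The next proposition is the main step. It holds for arbitrary valid reports.

**Proposition 1.** *Let $c$ be chosen as in Section III-B and let $x=Uc$. For every positive definite matrix $\bar H$, if $y=\bar Hx$, then the settled workers have total input weight at least $\gamma$.*

*Proof.* See Appendix B. □

The proof has two cases. If $\zeta$ is small, half of the workers agree that a certain descent direction is short. Either it is short and gives progress, or all of them are refuted. If $\zeta$ is large, many workers claim that $x$ is long and that no small group of proposals explains its length. Either they are refuted, or the trusted gradient shows that many proposals are longer than their senders claimed.

We now connect settling to progress. Call an iteration *good* if the value $\ell$ used in its step satisfies $\lambda_j\le\Lambda\ell$ for some worker $j$ that is honest in that iteration.

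**Lemma 2.** *Under Assumptions 1 and 2, every examination has $y=\bar Hx$ for a positive definite $\bar H$, and every honest worker passes. No step increases $F$. For $\epsilon\in(0,1/2]$, the gap $F-F^*$ is at most $\epsilon$ after*
$$\lceil48\beta\Lambda^2(\Delta_0+\log(1/\epsilon))\rceil$$
*good iterations. For quadratic $F$ with exact steps, the gap is at most $\epsilon\Delta_0$ after $\lceil\beta\Lambda^2\log(1/\epsilon)\rceil$ good iterations.*

*Proof.* See Appendix C. □

### B. Convergence of WCN

In this section, $C_\beta$ denotes a constant of size $O(\beta^8)$, and $\epsilon\in(0,1/2]$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that some worker is honest in each iteration. Suppose also that there are $h\ge1$ workers, each of which is compromised in at most $n_b$ iterations. Then WCN achieves $F(\theta_T)-F^*\le\epsilon$, using at most $2T$ trusted gradients, whenever*
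$$T\ge C_\beta\Big(\log\frac mh+n_b+\Delta_0+\log\frac1\epsilon\Big). \tag{7}$$
*For quadratic $F$ with exact steps, it achieves $F(\theta_T)-F^*\le\epsilon\Delta_0$ under the same condition without the term $\Delta_0$.*

*Proof.* See Appendix D. □

For a fixed set of $q$ attackers we take $h=m-q$ and $n_b=0$. The expression $\Delta_0+\log(1/\epsilon)$ is the usual iteration bound for a damped Newton method with a trusted constant-factor Hessian approximation. Up to constants, hiding the only honest worker among $m-1$ attackers adds just $\log m$ to this bound.

By simulating the workers, we also obtain a result on linear systems.

**Corollary 1.** *Let $H$ be an unknown positive definite matrix. Let $H_1,\dots,H_m$ be known positive definite matrices, at least one of which satisfies $\beta^{-1}H\preceq H_j\preceq\beta H$. Given $g$, a deterministic algorithm finds $x$ with*
$$\|x-H^{-1}g\|_H^2\le\epsilon\|H^{-1}g\|_H^2$$
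*using at most $C_\beta(\log m+\log(1/\epsilon))$ products with $H$.*

Unlike the bound obtained from [16], this bound is deterministic, is additive, and depends on neither $d$ nor any condition number of the matrices.

### C. Convergence of RCN

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $|\mathcal B_t|\le q<m$ for all $t$, with the sets $\mathcal B_t$ otherwise arbitrary. Each iteration of RCN uses at most $2+\gamma^{-1}\log\frac m{m-q}$ trusted gradients. Moreover, $F(\theta_T)-F^*\le\epsilon$ whenever $T\ge C_\beta(\Delta_0+\log(1/\epsilon))$.*

*Proof.* See Appendix D. □

The bound on the number of communication rounds of RCN does not depend on $m$ or $q$.

## V. Lower Bounds

We now take $F(\theta)=\frac12\theta^TH\theta+g^T\theta$ and $\theta_0=0$, with $g$ known to everyone. A *trusted call* returns $Hz$ for a vector $z$ chosen by the server. One call therefore supplies a function value, a gradient or a Hessian-vector product. The input of an honest worker is a matrix satisfying (1), and the set of attackers is fixed. A protocol may use any amount of communication and computation. We say that its output $\hat\theta$ *halves the gap* if $F(\hat\theta)-F^*\le\Delta_0/2$.

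**Theorem 3.** *Fix $\beta>1$ and $m/2\le q<m$. Let $n=\lfloor\log_2\frac m{m-q}\rfloor$ and $d=2^n$.*

*(a) A deterministic protocol that always halves the gap needs at least $n$ trusted calls in the worst case. This holds even for condition numbers at most $(\frac m{m-q})^{C}$, where $C$ depends only on $\beta$.*

*(b) A randomized protocol that halves the gap with probability at least $2/3$ on every instance, with no restriction on the condition number, needs at least $n/4-1$ trusted calls in the worst case.*

*Proof.* See Appendices E and F. □

The theorem holds for $\beta$ arbitrarily close to $1$, although one random call suffices when $\beta=1$. Together with Theorem 1, it determines the deterministic complexity.

**Corollary 2.** *Let $\beta>1$, $m/2\le q<m$ and $\epsilon\in(0,1/2]$. Consider deterministic protocols that achieve $F(\hat\theta)-F^*\le\epsilon\Delta_0$ on quadratics of every dimension against $q$ fixed attackers. The optimal worst-case number of trusted calls is*
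$$\Theta\Big(\log\frac m{m-q}+\log\frac1\epsilon\Big),$$
*with constants depending only on $\beta$.*

*Proof.* See Appendix G. □

Finally, we show why the matrices $M_j$ matter. If workers send only directions, as in the second exchange of GIANT and CNM, a deterministic Newton step is exponentially more expensive.

**Proposition 2.** *Let $q=m-1$ and $d=m\ge2$. A deterministic server that receives only the directions $v_1,\dots,v_m$ at $\theta_0$ needs at least $m-1$ trusted calls to halve the gap in the worst case. This holds even if the honest direction is exactly $H^{-1}g$.*

*Proof.* See Appendix H. □

## VI. Conclusion

We have shown that a server with exact trusted gradients can delegate Newton's method for self-concordant objectives to a Byzantine majority, provided that honest Hessians are accurate up to a constant factor. The overhead is logarithmic in the inverse fraction of honest workers, and this order is necessary.

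Our analysis has large constants and uses $m^2$ additional numbers per worker. It remains open whether changing attackers force the logarithmic overhead to recur in every iteration when communication is limited. It is also open whether randomization helps at moderate condition numbers.

## Appendix A: Proof of Lemma 1

Use the variables $\log a_k\le0$ and $\log b_j\le0$, and define
$$\Psi=\log\Gamma-3\sum_kp_k\log a_k-3\sum_jw_j\log b_j .$$
Differentiating $\mathrm{tr}\,N^r$ gives
$$\frac{\partial\Psi}{\partial\log a_k}=Z_{kk}-3p_k,\qquad\frac{\partial\Psi}{\partial\log b_j}=Y_j-3w_j. \tag{8}$$
We always have $\Psi\ge\log A$. When all scalings equal $1$, we have $\mathrm{tr}\,N\le R$, and so $\Psi\le\log A+\log(1+R)$.

To bound the second derivatives, write $N=B^TB$, where $B$ stacks the blocks $\sqrt{w_jb_j}\,M_j[\mathcal P]^{1/2}D$. Moving a distance $s$ along a unit direction replaces $B$ by $e^{sE_1/2}Be^{sE_2/2}$, with $E_1,E_2$ diagonal and of norm at most $1$. The first two derivatives of $B$ therefore have Schatten $2r$-norm at most that of $B$. For $\varphi=\mathrm{tr}(B^TB)^r$, Hölder's inequality gives $|\varphi'|\le2r\varphi$ and $|\varphi''|\le4r^2\varphi$. Hence $\nabla\Psi$ is $8r$-Lipschitz.

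Run projected gradient descent from the origin with step size $1/(8r)$. At a point $\xi\le0$, the gradient mapping has coordinates $G_i=\max\{8r\xi_i,\partial_i\Psi\}$, and one step decreases $\Psi$ by at least $\|G\|^2/(16r)$. Within $1+64rm^2\log(1+R)$ steps we thus reach a point with $\|G\|\le1/(2m)$.

At this point every coordinate satisfies $\partial_i\Psi\le1/(2m)$. It also satisfies either $\partial_i\Psi\ge-1/(2m)$ or $e^{\xi_i}\ge1/2$. Since $p_k,w_j\ge1/(2m)$, equation (8) gives (5). □

## Appendix B: Proof of Proposition 1

The deleted workers have total weight less than $1/2$. It therefore suffices to settle weight $2\gamma$ under the renormalized $w$.

By (3), a passing worker $j$ satisfies
$$|c|_j\le K\nu,\qquad|f^Tc'|\le K\nu|c'|_j\ \text{ for all }c'. \tag{9}$$
We have $f^Tc=\nu^2$ and $(M_j)_{jj}=1$. Taking $c'=c$ and $c'=e_j$ gives
$$\nu\le K|c|_j,\qquad|f_j|\le K\nu. \tag{10}$$
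For every $z'\in\mathbb R^{\mathcal P}$ we also have
$$\sum_jw_jb_j|Dz'|_j^2=z'^TNz'\le\Gamma\|z'\|^2. \tag{11}$$

*Case 1: $\zeta\le1/2$.* Here $\Gamma\le2A$, $\|z\|=1$ and $c_k=p_k\sqrt{a_k}$. By (5), the indices with $a_k<1/2$ have $p$-weight at most $\zeta/2\le1/4$. Hence
$$g^Tx=\sum_{k\in\mathcal P}p_k\sqrt{a_k}\,\lambda_k\ge\frac{3\tau}{4\sqrt2}\ge\frac\tau2 .$$
In the same way, the workers with $b_j<1/2$ have weight at most $1/4$. By (11), those with $b_j|c|_j^2>8A$ also have weight at most $1/4$. So a set of weight at least $1/2$ satisfies $|c|_j\le4\sqrt A$.

If no worker in this set passes, they are all settled. Otherwise (10) gives $\nu\le4K\sqrt A=400K^3$, and so $\ell\ge\tau/\Lambda$. Then every worker with $\lambda_j\le\tau$ is settled. In both cases the settled weight is at least $1/2$.

*Case 2: $\zeta>1/2$.* We first establish two properties of the chosen $z$. Draw $\omega$ uniformly from the four-wise independent family. Every positive semidefinite quadratic form $X$ in $\omega$ then satisfies $\mathbf EX^2\le3(\mathbf EX)^2$.

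Let $X_j=b_jz^TN_jz/\Gamma$. Since $Z\preceq(N/\Gamma)^{r-1}$, we have $\mathbf EX_j\le Y_j/w_j\le4$, and therefore $\mathbf EX_j^2\le12\,\mathbf EX_j$. The power mean inequality gives
$$\mu:=\sum_jw_j\mathbf EX_j=\mathrm{tr}(N/\Gamma)^{r+1}\ge m^{-1/r}\zeta^{1+1/r}\ge\frac18 .$$
Apply the Paley–Zygmund inequality to $X_j$, with $j$ drawn from $w$ independently of $\omega$. This yields
$$\mathbf E\,w(\mathcal G)\ge\frac{\mu^2}{4\cdot12\mu}\ge\frac1{384}.$$
By (5), we also have $\mathbf E\sum_kz_k^4/p_k\le3\sum_kZ_{kk}^2/p_k\le12$. The maximum in (6) is therefore at least $1/384-12\cdot10^{-4}>1/800$. So the chosen $z$ satisfies
$$w(\mathcal G)\ge\frac1{800},\qquad\sum_k\frac{z_k^4}{p_k}\le10^4 .$$
By Cauchy–Schwarz, for every $S\subseteq\mathcal P$,
$$\|z_S\|^2\le100\sqrt{p(S)},\qquad\|c\|_1\le\|z\|\le10. \tag{12}$$

Let $\mathcal F$ be the set of remaining workers that do not pass, and suppose that $w(\mathcal F)<2\gamma$. Put $S=\mathcal F\cap\mathcal P$, so that $p(S)\le4\gamma$. By (11) and (12),
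$$\sum_jw_jb_j|c_S|_j^2\le200\sqrt\gamma\,\Gamma .$$
The set $\mathcal G\setminus\mathcal F$ has weight at least $10^{-3}$. Hence it contains a worker $j$ with $b_j|c_S|_j^2\le2\cdot10^5\sqrt\gamma\,\Gamma$. Since $j\in\mathcal G$, we have $b_j|c|_j^2\ge\Gamma/16$, and so
$$|c_S|_j^2\le3.2\cdot10^6\sqrt\gamma\,|c|_j^2\le\frac{|c|_j^2}{4K^4}.$$
This worker passes. By (9) and $b_j\le1$,
$$|c_S|_j\le\frac\nu{2K},\qquad\nu\ge\frac{|c|_j}K\ge\frac{\sqrt A}{4K}=25K .$$
Every $k\in\mathcal P\setminus S$ also passes, so $|f_k|\le K\nu$ by (10). Using (9) for worker $j$ and then (12),
$$\nu^2=f^Tc\le K\nu\|c\|_1+K\nu|c_S|_j\le10K\nu+\frac{\nu^2}2 .$$
Thus $\nu\le20K$, a contradiction. Therefore $w(\mathcal F)\ge2\gamma$. □

## Appendix C: Proof of Lemma 2

Let $H=\nabla^2F(\theta)$, $\lambda=\|g\|_{H^{-1}}$ and $\Delta=F(\theta)-F^*$. We use two standard facts on self-concordant functions [22], [23, Sec. 9.6].

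- If $\rho=\|v\|_H<1$, then $\theta+v\in\Theta$ and $(1-\rho)^2H\preceq\nabla^2F(\theta+v)\preceq(1-\rho)^{-2}H$.
- If $\lambda\le0.68$, then $\Delta\le\lambda^2$.

*The examination.* If $x=0$, take $\bar H=H$. Otherwise, since some valid worker is honest, $\|sx\|_H\le1/4$. Then $y=\bar Hx$, where $\bar H$ is the average Hessian on the segment from $\theta$ to $\theta+sx$. The first fact gives $H/2\preceq\bar H\preceq2H$.

For an honest $j$, it follows that $K^{-2}\bar H\preceq H_j\preceq K^2\bar H$. Hence $|c|_j\le K\nu$, and for all $c'$,
$$|f^Tc'|=|x^T\bar HUc'|\le\nu\|Uc'\|_{\bar H}\le K\nu|c'|_j .$$
So worker $j$ passes.

*The step.* The step (4) has $H$-norm at most $\sqrt2\eta<1/4$, so the Hessian along it is at most $2H$. Therefore
$$F(\theta)-F(\theta^+)\ge\eta\ell-2\eta^2\ge\min\{\ell,1\}^2/12 .$$

*Good iterations.* An honest worker has $\lambda_j\ge\lambda/\sqrt\beta$. In a good iteration we thus have $\ell\ge\lambda/(\sqrt\beta\Lambda)$. The second fact gives $\min\{\lambda,1\}^2\ge\min\{\Delta,1\}/4$. So $F$ decreases by at least $\min\{\Delta,1\}/(48\beta\Lambda^2)$.

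Let $\phi(\Delta)=\Delta$ for $\Delta\ge1$, and $\phi(\Delta)=1+\log\Delta$ otherwise. This function is concave with derivative $1/\min\{\Delta,1\}$. Each good iteration therefore lowers it by at least $1/(48\beta\Lambda^2)$. The first count follows from $\phi(\Delta_0)\le\Delta_0$.

For a quadratic, $\bar H=H$ and $\Delta=\lambda^2/2$. The exact step gains $\ell^2/2$, which is at least $\Delta/(\beta\Lambda^2)$ in a good iteration. This gives the second count. □

## Appendix D: Proofs of Theorems 1 and 2

*Theorem 1.* By Proposition 1 and Lemma 2, each iteration of WCN settles at least a fraction $\gamma$ of the valid weight. It also settles all invalid workers. After $T$ iterations, the total weight is therefore at most $m(1-\gamma/2)^T\le m2^{-\gamma T/2}$.

Let $n_g$ be the number of good iterations. An honest worker is valid and passes, so it can be settled only in a good iteration. Each of the $h$ workers thus has final weight at least $2^{-n_g-n_b}$. Comparing the two bounds gives
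$$n_g\ge\gamma T/2-\log_2(m/h)-n_b .$$
Lemma 2 completes the proof, since $\beta\Lambda^2/\gamma=O(\beta^8)$.

*Theorem 2.* Each examination in RCN multiplies $|\mathcal U|$ by at most $1-\gamma$. The loop therefore ends after at most $1+\gamma^{-1}\log\frac m{m-q}$ examinations. Initially $\mathcal U$ contains at least $m-q$ honest workers, so one of them is settled by the end. That worker passes, and hence $\lambda_j\le\Lambda\ell$ in some examination. Every iteration is therefore good, and Lemma 2 applies. □

## Appendix E: Proof of Theorem 3(a)

*The workers.* Identify the $d=2^n$ coordinates with the leaves of a complete binary tree, and identify each node with its set of leaves. For a leaf $J$, let
$$S_0\supset S_1\supset\dots\supset S_n=\{J\}$$
be the path from the root. Put $W_t=S_{t-1}\setminus S_t$ for $t\le n$, and $W_{n+1}=\{J\}$. Given $\sigma_1\ge\dots\ge\sigma_{n+1}=1$, let $\Sigma_J$ be the diagonal matrix with entries $\sigma_t^2$ on $W_t$. Let $g=\mathbf 1$ be the all-ones vector.

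Assign at least $m-q$ workers to each leaf. A worker assigned to leaf $k$ runs the honest code with input $\Sigma_k$. If $\Sigma_J$ satisfies (1), the workers at $J$ are honest and there are at most $q$ others. The list of inputs does not depend on $J$ or $H$, so the server could simulate all communication itself. It remains to consider a server that only makes trusted calls. This reduction is also used in Appendix F.

*The adversary.* Set $\sigma_t=L^{n+1-t}$, where $L\ge5$ is large enough that $(1\pm\frac1{L-1})^2\in[1/\beta,\beta]$. Suppose the server makes only the calls $z_1,\dots,z_{n-1}$ and outputs $z_n$. We choose the path adaptively, together with linear maps $Q_t:\mathbb R^d\to\mathbb R^{S_t}$, starting from $Q_0=I$.

Given $z_t$, let $v=Q_{t-1}z_t$. Let $W_t$ be the child of $S_{t-1}$ on which $v$ has the larger norm, and let $S_t$ be the other child. Choose a linear map $R_t$ of norm at most $1$ with $R_tv_{W_t}=v_{S_t}$. Define
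$$P_tz=(Q_{t-1}z)_{W_t},\qquad Q_tz=(Q_{t-1}z)_{S_t}-R_tP_tz. \tag{13}$$
Then $Q_tz_t=0$. Finally set $P_{n+1}=Q_n$ and
$$H=\sum_{t=1}^{n+1}\sigma_t^2P_t^TP_t .$$
For $t'>t$, the map $P_{t'}$ factors through $Q_t$, so $P_{t'}z_t=0$. The answer $Hz_t$ is therefore already determined when call $t$ is made.

*The honest matrix.* Padding vectors with zeros, (13) gives
$$z=\sum_{t=1}^n(P_tz+R_tP_tz)+Q_nz. \tag{14}$$
Let $y$ be the vector with blocks $y_t=\sigma_tP_tz$, so that $\|y\|=\|z\|_H$. By (14),
$$\sigma_tz_{W_t}=y_t+\sum_{t'<t}L^{t'-t}(R_{t'}y_{t'})_{W_t}.$$
Young's convolution inequality gives $\|\Sigma_J^{1/2}z-y\|\le\|y\|/(L-1)$. By the choice of $L$, the matrix $H$ is positive definite and $\Sigma_J$ satisfies (1). The condition number of $H$ is at most $\beta^2L^{2n}$.

*The output.* For $z=z_n$ we have $Q_nz=0$. Since $|S_{t-1}|=2^{n+1-t}$, equation (14) gives
$$|\mathbf 1^Tz_n|\le\sqrt2\sum_{t\le n}(\sqrt2/L)^{n+1-t}\|y_t\|\le\frac3L\|z_n\|_H .$$
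Hence $F(z_n)\ge-9/(2L^2)>-1/4$. On the other hand, $\|e_J\|_H=1$, so $F^*\le F(-e_J)=-1/2$. Since $F(0)=0$, the output does not halve the gap. □

## Appendix F: Proof of Theorem 3(b)

Use the tree and the workers of Appendix E, and draw $J$ uniformly. Let $H=\Sigma_J+E$, where $E$ is symmetric with independent centered Gaussian entries on and above the diagonal. An entry in $W_t\times W_{t'}$ has standard deviation $\rho\,\sigma_{\min\{t,t'\}}$.

Put $\delta=1/30$. Every entry of $\Sigma_J^{-1/2}E\Sigma_J^{-1/2}$ has standard deviation at most $\rho$. We can therefore fix $\rho\in(0,1]$, depending only on $d$ and $\beta$, so that $\Sigma_J$ satisfies (1) with probability at least $1-\delta$. Let $\epsilon_t=4^{-t-1}$, and set
$$\sigma_n=\frac{\beta\sqrt{2d}}{\epsilon_n},\qquad\sigma_t=\frac{3d\,\sigma_{t+1}^2}{\delta\rho\,\epsilon_t^2}\quad(1\le t<n). \tag{15}$$

Suppose the server makes $T$ calls $z_1,\dots,z_T$ and outputs $z_{T+1}$. Extend its behavior arbitrarily to answers that no admissible instance could produce. Let $V_i=\mathrm{span}(z_1,\dots,z_i)$. A subspace *reaches* a node $S$ of depth $t$ if it contains a unit vector $z$ with $\|z_{S^c}\|\le\epsilon_t$. Let $\tau_t$ be the first $i\le T+1$ for which $V_i$ reaches $S_t$, and let $\tau_t=\infty$ if there is none. Then $\tau_0\le\dots\le\tau_n$.

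*Step 1: a successful server reaches the leaf.* If (1) holds for $\Sigma_J$, then $F^*\le-1/(2\beta)$. An output $z$ that halves the gap then satisfies $(\mathbf 1^Tz)^2\ge\|z\|_H^2/(2\beta)$ and $z\ne0$. Hence
$$\sigma_n^2\|z_{S_n^c}\|^2\le\beta\|z\|_H^2\le2\beta^2d\|z\|^2 .$$
By (15), $\mathbf{Pr}\{\tau_n<\infty\}\ge2/3-\delta$.

*Step 2: for $t<n$ and finite $\tau_t$, the space $V_{\tau_t}$ reaches at most one child of $S_t$.* Suppose that unit vectors $z,z'\in V_{\tau_t}$ witness reaching the two children. Then $|z^Tz'|\le2\epsilon_{t+1}\le1/8$. Every combination $v=az+bz'$ thus satisfies
$$\|v\|^2\ge\tfrac78(a^2+b^2),\qquad\|v_{S_t^c}\|\le\epsilon_{t+1}(|a|+|b|)\le\epsilon_t\|v\| .$$
The plane of these combinations meets $V_{\tau_t-1}$ in a nonzero vector, because that space has codimension at most one in $V_{\tau_t}$. So $V_{\tau_t-1}$ already reaches $S_t$, a contradiction.

*Step 3: the server learns almost nothing inside $S_t$ before reaching it.* Condition on $S_t=S$. Consider the transcript stopped just after the server chooses $z_{\min\{\tau_t,T+1\}}$. We claim that, for every $J\in S$, its law is within total variation distance $\delta$ of one law that does not depend on $J$. For $t=0$ this is immediate, since all answered calls are zero.

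Let $1\le t<n$. Condition also on the block $B=H_{SS}$, and compare with the reference experiment in which this block is replaced by zero. The other entries on and above the diagonal are independent Gaussians with standard deviations at least $\rho\sigma_t$. Their law depends only on $S$. Write them as an affine function of a standard Gaussian vector $\xi$ by standardizing each entry.

For $i<\tau_t$, there is a linear map $R$ with $\|R\|\le1/\epsilon_t$ such that $z_S=Rz_{S^c}$ for all $z\in V_i$. In the block order $(S,S^c)$, define
$$\Xi_i=\begin{pmatrix}0&BR\\R^TB&-R^TBR\end{pmatrix}.$$
Then $\Xi_iz=(Bz_S,0)$ for $z\in V_i$, and $\|\Xi_i\|_F\le3\|B\|_F/\epsilon_t^2$. On the first $i$ calls, inserting $B$ therefore has the same effect as shifting $\xi$ by a vector $\mu_i$ with
$$\|\mu_i\|\le\bar\mu:=\frac{3\|B\|_F}{\rho\,\sigma_t\epsilon_t^2}.$$

Let $\Pi_i$ be the orthogonal projection onto the span of the linear functionals of $\xi$ observed in the first $i$ calls. These projections are nested. For $i'\le i$ we have $\Pi_{i'}\mu_i=\Pi_{i'}\mu_{i'}$, since both shifts reproduce the same first $i'$ answers.

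Given the past, answer $i$ is equivalent to a standard Gaussian vector on the range of $\Pi_i-\Pi_{i-1}$. Its mean is $(\Pi_i-\Pi_{i-1})\mu_i$ in the true experiment and zero in the reference experiment. If $i^*$ is the last answered call, the chain rule gives the Kullback–Leibler divergence
$$\tfrac12\mathbf E\sum_{i\le i^*}\|(\Pi_i-\Pi_{i-1})\mu_i\|^2=\tfrac12\mathbf E\|\Pi_{i^*}\mu_{i^*}\|^2\le\tfrac12\bar\mu^2 .$$
By Pinsker's inequality, the total variation distance is at most $\bar\mu/2$. We now average over $B$. Since $\mathbf E\|B\|_F\le2d\sigma_{t+1}^2$, the claim follows from (15).

*Step 4: counting.* In the reference experiment, $S_{t+1}$ is a uniform child of $S_t$, independent of the stopped transcript. Steps 2 and 3 therefore give
$$\mathbf{Pr}\{\tau_t<\tau_{t+1}\}\ge\tfrac12\mathbf{Pr}\{\tau_t<\infty\}-2\delta .$$
By Step 1, the right side is at least $1/3-5\delta/2=1/4$. At most $T+1$ of the $n$ inequalities $\tau_t<\tau_{t+1}$ can hold together. Taking expectations gives $T+1\ge n/4$. □

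## Appendix G: Proof of Corollary 2

The upper bound is Theorem 1. For the lower bound, let $T$ be the worst-case number of calls. Theorem 3(a) gives $T\ge\lfloor\log_2\frac m{m-q}\rfloor\ge1$.

The dependence on $\epsilon$ follows from the classical resisting oracle argument [24], which we recall. Give every worker the identity matrix, and let $d=2T+3$ and $\rho=(1-1/\beta)/2$. Build an orthonormal basis adaptively, starting from a unit vector $e_1=g$. When the $t$-th call or the output $z_t$ arrives, choose $e_{2t}$ so that $z_t\in\mathrm{span}(e_1,\dots,e_{2t})$, and then choose $e_{2t+1}$.

In this basis, let $H$ be tridiagonal with diagonal entries $1$ and off-diagonal entries $\rho$. Each answer is determined when it is needed, and the spectrum of $H$ lies in $[1/\beta,\beta]$.

The last coordinate of the output is zero. The last coordinate of the minimizer has magnitude $\rho^{d-1}/\det H\ge\rho^{2T+2}$, since $\det H\le1$. The gap is thus at least $\rho^{4T+4}/(2\beta)$, while $\Delta_0\le\beta/2$. Hence $\epsilon\ge\rho^{4T+4}/\beta^2$. Since $T\ge1$, this bounds $\log(1/\epsilon)$ by a multiple of $T$ depending only on $\beta$. Combining the two lower bounds proves the corollary. □

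## Appendix H: Proof of Proposition 2

Let $g=\mathbf 1$, and let worker $k$ send $e_k$. Suppose the server makes only the calls $z_1,\dots,z_{m-2}$ and outputs $z_{m-1}$.

Use construction (13) with $n=m-1$ and $S_0=\{1,\dots,m\}$. Now let $W_t$ be a single coordinate on which $Q_{t-1}z_t$ has the largest magnitude, and let $S_t=S_{t-1}\setminus W_t$. The map $R_t$ can then be chosen with entries of magnitude at most $1$. Let $J$ be the last remaining coordinate, and set
$$H=\mathbf 1\mathbf 1^T+4m^3\sum_{t=1}^{m-1}P_t^TP_t .$$
As before, each answer is determined when it is needed. By (14), a vector annihilated by all these $P_t$ is a multiple of $e_J$, so $H$ is positive definite. Also $He_J=\mathbf 1$. Thus worker $J$ is honest with $H_J=H$, and $F^*=-1/2$.

For the output $z=z_{m-1}$, equation (14) gives
$$|\mathbf 1^Tz|\le m\sum_t|P_tz|\le\tfrac12\|z\|_H .$$
Hence $F(z)\ge-1/8$, and the gap is not halved. □
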